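# Learning from Frozen Residuals in Negotiation Bandits: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

NegUCB (Li, Mu and Qi, 2024) predicts whether a bid will be accepted by adding two ridge regressions, one shared by all counterparts and one for their hidden states. Each is trained on the other's residuals, which are computed once and never revised. We ask whether such a pair learns, and answer by scaling the shared update with a gain $\eta\in(0,1]$. NegUCB has $\eta=1$.

For $\eta\le 1/2$, regret is $T^{1/2+o(1)}$ in every finite-dimensional model. For every $\eta>1/2$, there is a noiseless task with two identical counterparts and finitely many items on which the estimates diverge and regret is linear, however exploration is tuned. The published guarantee for NegUCB therefore fails. We also find the exact growth exponent of the confidence radius, and show that damping restores a bound of the published form for general kernels.

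## 1 Introduction

An agent that negotiates with many counterparts has to learn both what they have in common and how each one differs. Li, Mu and Qi (2024) model this as a contextual combinatorial bandit whose acceptance function is a shared term plus a hidden-state term. Their algorithm, NegUCB, fits both terms in one pass. When a bid is answered, each regression stores the part of the answer that the other does not currently explain. We call these stored targets *frozen residuals*.

Three features make this estimator hard to analyze.

**Stale targets**: an early mistake of one regression stays in the other's training set forever.

**Overlapping terms**: the hidden states can express everything that the shared term can, so only the sum is identifiable.

**Unequal speeds**: the shared regression sees every counterpart. It is almost immobile in directions that other counterparts have explored, and fast elsewhere.

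The published analysis borrows a geometric convergence rate from batch alternating least squares. We study the one-pass recursion directly, with the shared update multiplied by a gain $\eta$. The two regressions turn out to be able to amplify each other's errors without limit, even while every bid involved is rejected. This is possible exactly when $\eta>1/2$.

In summary, we make three contributions.

- We prove regret $T^{1/2+o(1)}$ for all $\eta\le1/2$ on arbitrary sequences of counterparts and bid sets, and a dimension-free bound under explicit conditions on the parameters (Section 3.3).
- We prove divergence and linear regret for all $\eta>1/2$, on one fixed task that defeats every choice of exploration coefficients (Section 4.1).
- We show that the worst-case squared confidence radius grows as a ratio of two determinants raised to the power $(2\eta-1)/(2\eta+1)$. For NegUCB the exact exponent is $1/3$ (Section 4.2).

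## 2 Related Work

### 2.1 Negotiation and Multi-Armed Bandits

Hybrid LinUCB (Li et al., 2010) combines shared and individual parameters in one joint ridge regression. The confidence sets of Abbasi-Yadkori et al. (2011) apply to that estimator, and Das and Sinha (2024) sharpen the regret under a diversity assumption.

hLinUCB and FactorUCB (Wang et al., 2016; 2017) learn hidden features by alternating online updates. Their analyses appeal to the local convergence of batch alternating least squares (Uschmajew, 2012), and Wang et al. (2023) point out the reliance on a very accurate initialization. NegUCB carries this argument over to negotiation. However, a convergence result for sweeps over fixed data does not cover updates that never revisit old residuals.

### 2.2 Residual Fitting

Fitting additive components to each other's residuals is called backfitting (Buja et al., 1989). One-pass relatives include decoupled Kalman filtering (Puskorius and Feldkamp, 1991) and hierarchical least squares (Ding and Chen, 2005).

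The closest earlier work is that of Agarwal, Langford and Wei (2020). They write down the frozen-residual rule for a global model and local models, relate it to fictitious play, and report that they cannot analyze it. They also give an example of slow convergence. Their setting has general losses, i.i.d. data and delays, whereas ours has squared loss and arbitrary sequences.

Hassibi and Kailath (2001) show that a single least-squares filter amplifies disturbance energy by at most four in its filtered error. Our condition $4\eta^2\le1$ has the same flavor, although we do not use their theorem. Table 1 gives a comparison.

**Table 1.** Results for shared-plus-individual models.

| Estimator | Residuals | Data | Result |
|---|---|---|---|
| Joint ridge regression | none stored | arbitrary | $\tilde O(\sqrt T)$ regret |
| Agarwal et al., alternating minimization | recomputed | i.i.d. | vanishing excess loss |
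| Agarwal et al., fictitious play | frozen | i.i.d. | a slow example, no guarantee |
| **This paper**, $\eta\le1/2$ | frozen | arbitrary | $T^{1/2+o(1)}$ regret |
| **This paper**, $\eta>1/2$, including NegUCB | frozen | arbitrary | divergence and linear regret |

Our upper bounds do not improve on the regret of joint ridge regression. They determine when frozen residuals can approach it.

## 3 Methodology

Vectors are columns. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. The letters $c$ and $C$ denote positive constants that do not depend on time and may change between lines.

### 3.1 Negotiation Formulation

We use the model of Li et al. (2024). There are $m$ counterparts, with contexts $x_1,\dots,x_m$. At step $t$ the agent is given a counterpart $w_t$, a finite set $B_t$ of valid bids, and a benefit function $f_t:B_t\to[0,\alpha_f]$. These may depend on the past.

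The context of a bid is the sum of the contexts of its items. A map $\phi$ sends it to a feature $z$ in a Hilbert space $\mathcal H$ of dimension $h\le\infty$. Counterpart $w$ has expected acceptance
$$\phi(x_w)^\top\Theta_*z+u_{*,w}^\top z .$$

Write $\theta=\operatorname{vec}(\Theta)$ and $u=(u_1,\dots,u_m)$, and define
$$L\theta=\big(\Theta^\top\phi(x_1),\dots,\Theta^\top\phi(x_m)\big)\in\mathcal H^m .$$
Let $v_t(b)\in\mathcal H^m$ hold the feature of bid $b$ in block $w_t$ and zeros elsewhere, and let $\mu_t(b)=L^\top v_t(b)$. The expected acceptance is then $r_t^*(b)=v_t(b)^\top(L\theta_*+u_*)$. For the proposed bid $b_t$ we write $v_t$ and $\mu_t$.

**Assumption 3.1.** The observed acceptance $r_t\in[0,1]$ has conditional mean $r_t^*(b_t)$. Moreover, $\|\theta_*\|\le\beta_\theta$, $\|u_*\|\le\beta_u$, and $\|\mu_t(b)\|,\|v_t(b)\|\le1$.

The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_{b\in B_t}r_t^*(b)f_t(b)-r_t^*(b_t)f_t(b_t)\Big).$$

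### 3.2 Damped NegUCB

Define
$$A_t=\lambda_1I+\sum_{s\le t}\mu_s\mu_s^\top,\qquad D_t=\lambda_2I+\sum_{s\le t}v_sv_s^\top .$$

**Algorithm 1.** The inputs are $\lambda_1,\lambda_2>0$, a gain $\eta\in(0,1]$, and exploration coefficients $\alpha_\theta,\alpha_u\ge0$. Start from $\theta_0=0$ and $u_0=0$. At step $t$:

1. Propose a bid $b\in B_t$ maximizing
$$\Big(v_t(b)^\top(L\theta_{t-1}+u_{t-1})+\alpha_\theta\|\mu_t(b)\|_{A_{t-1}^{-1}}+\alpha_u\|v_t(b)\|_{D_{t-1}^{-1}}\Big)f_t(b).$$
2. Observe $r_t$ and set $y_t=r_t-\mu_t^\top\theta_{t-1}-v_t^\top u_{t-1}$.
3. Store $a_t=\mu_t^\top\theta_{t-1}+\eta y_t$ and set $\theta_t=A_t^{-1}\sum_{s\le t}\mu_sa_s$.
4. Store $d_t=r_t-\mu_t^\top\theta_t$ and set $u_t=D_t^{-1}\sum_{s\le t}v_sd_s$.

For $\eta=1$ we have $a_t=r_t-v_t^\top u_{t-1}$. This is NegUCB in feature space, with the two regressions that its pseudocode uses to form residuals and that its regret proof analyzes. Only ridge predictions and widths are needed, so the algorithm has a kernel form for every $\eta$.

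**Lemma 3.2.** The estimates satisfy
$$\theta_t=\theta_{t-1}+\eta A_t^{-1}\mu_ty_t,\qquad u_t=u_{t-1}+(1-\eta\mu_t^\top A_t^{-1}\mu_t)D_t^{-1}v_ty_t .$$

### 3.3 Theoretical Analysis

Predictions depend only on the combined error
$$e_t=L(\theta_t-\theta_*)+(u_t-u_*).$$
Define
$$\Gamma_t=\log\det(D_t/\lambda_2),\qquad \Delta_t=\log\frac{\det(D_t/\lambda_2)}{\det(A_t/\lambda_1)},\qquad \rho(\eta)=\max\Big\{0,\frac{2\eta-1}{2\eta+1}\Big\}.$$
Thus $\Delta_t$ measures how much more information the hidden-state regression has gained than the shared one. Let $\bar\Gamma$ be a deterministic upper bound on $\Gamma_T$. For finite $h$ we take $\bar\Gamma=mh\log(1+T/\lambda_2)$.

**Lemma 3.3.** Under Assumption 3.1, each of the following holds with probability at least $1-\delta$, simultaneously for all $t\le T$.

(a) If $h<\infty$, then
$$\|e_t\|_{D_t}^2\le C\exp\big(\rho(\eta)\Delta_t+C\sqrt{\Gamma_t}\big)\,(1+\bar\Gamma)\log(2/\delta).$$
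The constant $C$ depends only on $m,h,L,\eta,\lambda_1,\lambda_2,\beta_\theta,\beta_u$.

(b) For any $h\le\infty$, if $4\eta^2\le\lambda_2/(1+\lambda_2)$ and $\lambda_1\ge\lambda_2\|L\|^2$, then
$$\|e_t\|_{D_t}\le\alpha:=\sqrt{2\lambda_1}\,\beta_\theta+\sqrt{2\lambda_2}\,\beta_u+3\sqrt{\bar\Gamma\log(2/\delta)} .$$

The proof splits the error into the part that the shared term can express and the orthogonal part. Giving the first part extra weight produces a potential whose growth can be controlled.

**Theorem 3.4.** Under Assumption 3.1, run Algorithm 1 with $\alpha_\theta=0$. Each bound below holds with probability at least $1-\delta$.

(a) Let $h<\infty$ and $T\ge2$. Suppose that $\eta\le1/2$, or that $\phi(x_1),\dots,\phi(x_m)$ are linearly independent. For a suitable $\alpha_u$,
$$\mathrm{Reg}_T\le\alpha_f\sqrt{T\log(2/\delta)}\;e^{C\sqrt{\log T}} .$$

(b) Under the conditions of Lemma 3.3(b), with $\alpha_u=\alpha$,
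$$\mathrm{Reg}_T\le2\alpha\,\alpha_f\sqrt{(1+1/\lambda_2)\,T\bar\Gamma}.$$

If $\|\phi(x_w)\|\le1$, then $\|L\|^2\le m$, so $\eta=1/3$, $\lambda_1=m$ and $\lambda_2=1$ qualify for part (b). Part (a) also shows that undamped NegUCB is safe with a single counterpart whose context feature is nonzero. Two counterparts are enough to break it.

## 4 Hard Negotiation Tasks

Call a task *plain* if it has the following properties:

- The kernel is linear, $h<\infty$, and there are two counterparts with the same unit context.
- Assumption 3.1 holds with $u_*=0$ and $\beta_\theta=4$.
- Acceptance is deterministic and lies in $\{0,1\}$, and $f_t\equiv1$.
- Each step offers at most two bids, each of at most two items.

### 4.1 Divergence

**Theorem 4.1.** Let $\eta\in(1/2,1]$ and $\lambda_1,\lambda_2,\kappa,\epsilon>0$. There is a plain task, with a finite item pool and one infinite sequence of counterparts and bid sets fixed in advance, on which Algorithm 1 satisfies
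$$\|e_T\|\ge c\,T^\kappa\qquad\text{and}\qquad\mathrm{Reg}_T\ge(1-\epsilon)T$$
for all large $T$. This holds for all nonnegative exploration coefficients, even ones chosen at each step with knowledge of the true parameters.

Together with Theorem 3.4(a), this answers our question. *Algorithm 1 can be tuned to have sublinear regret in every finite-dimensional model if and only if $\eta\le1/2$.*

At $\eta=1$, Theorem 4.1 contradicts Lemma 3.4 of Li et al. (2024) and the sublinear rate drawn from their Theorem 3.5. Because the task is fixed, instance-dependent constants cannot save these statements. The step that fails is the asserted geometric convergence of the hidden-state estimates.

The construction first offers one direction to the second counterpart many times. This *pins* the shared regression in that direction. The first counterpart then receives bids that mix the pinned direction with a free one, and the two regressions overcorrect for each other. A chain of such pairs raises the growth to any power of $T$.

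### 4.2 The Exact Exponent

**Theorem 4.2.** Let $\eta\in(1/2,1]$, $\lambda_1,\lambda_2>0$ and $0<\rho'<\rho(\eta)$. There is $c>0$ such that, for arbitrarily large $T$, some plain task with $h=3$ has
$$\Delta_T\ge c\log T\qquad\text{and}\qquad\|e_T\|_{D_T}^2\ge\exp(\rho'\Delta_T).$$

All factors in Lemma 3.3(a) other than $\exp(\rho(\eta)\Delta_t)$ are $T^{o(1)}$. Hence $\rho(\eta)$ cannot be lowered, even with three features.

## 5 Conclusion

Frozen residuals are safe in every finite-dimensional model exactly when the shared regression takes at most half of its usual step. Above that threshold, the worst-case squared confidence radius grows with exponent $(2\eta-1)/(2\eta+1)$, and no tuning of exploration prevents linear regret.

Our hard tasks are adversarial and use the linear kernel, and the dimension in Theorem 4.1 is a large constant. They do not conflict with the experiments of Li et al. (2024). We make no claim about the bilinear models of hLinUCB and FactorUCB.

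## Impact Statement

The order in which negotiations arrive can destabilize a learner even when every answer is truthful. Damping the shared update, or fitting both terms jointly, removes this weakness.

## A Proofs

Sections A.1–A.3 prove the results of Section 3. Section A.4 prepares the hard tasks, and Sections A.5 and A.6 prove Theorems 4.1 and 4.2.

### A.1 Proof of Lemma 3.2

We have
$$A_t\theta_t=A_{t-1}\theta_{t-1}+\mu_ta_t=A_t\theta_{t-1}+\eta\mu_ty_t .$$
Likewise $D_tu_t=D_tu_{t-1}+v_t(d_t-v_t^\top u_{t-1})$, where
$$d_t-v_t^\top u_{t-1}=y_t-\mu_t^\top(\theta_t-\theta_{t-1})=(1-\eta\mu_t^\top A_t^{-1}\mu_t)y_t.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.3

**Step 1: the potential.** Let $R=\lambda_1I$ in part (a), and $R=\lambda_1I-\lambda_2L^\top L\succeq0$ in part (b). Put $\tilde A_t=L^\top D_tL+R$. Then $\tilde A_t=A_t+\lambda_2L^\top L$ in (a), and $\tilde A_t=A_t$ in (b).

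For a pair $\xi=(e,\theta)$, define
$$\|\xi\|_t^2=e^\top D_te+\theta^\top R\theta,\qquad S_t(\xi)=L^\top D_te+R\theta .$$
The orthogonal projection of $\xi$ onto the subspace $\mathcal S=\{(L\vartheta,\vartheta)\}$ has $\vartheta=\tilde A_t^{-1}S_t(\xi)$. The squared seminorms of the projection and of the remainder are
$$X_t(\xi)=\|S_t(\xi)\|_{\tilde A_t^{-1}}^2,\qquad W_t(\xi)=\|\xi\|_t^2-X_t(\xi).$$
Set $\Phi_t=W_t+X_t/\eta$ in (a), and $\Phi_t=W_t+2X_t$ in (b). In both cases $\sqrt{\Phi_t}$ is a Hilbert seminorm, and $\Phi_t(\xi)\ge\|\xi\|_t^2\ge\|e\|_{D_t}^2$.

**Step 2: one update.** Fix $t$, write $v=v_t$ and $\mu=\mu_t$, and let
$$n_t(M)=\eta\,(LM^{-1}\mu,\;M^{-1}\mu)+(1-\eta\mu^\top M^{-1}\mu)\,(D_t^{-1}v,\;0).$$
By Lemma 3.2, the state $\xi_t=(e_t,\theta_t)$ obeys
$$\xi_t=\xi_{t-1}+(\varepsilon_t-p)\,n_t(A_t),\qquad p=v^\top e_{t-1},\tag{1}$$
where the noise $\varepsilon_t\in[-1,1]$ has conditional mean zero. Define
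$$q=\mu^\top\tilde A_{t-1}^{-1}S_{t-1}(\xi_{t-1}),\qquad \hat k=\|v\|^2_{D_{t-1}^{-1}},\qquad\hat\ell=\|\mu\|^2_{\tilde A_{t-1}^{-1}},$$
$$k=\|v\|^2_{D_t^{-1}}=\frac{\hat k}{1+\hat k},\qquad \ell=\|\mu\|^2_{\tilde A_t^{-1}}=\frac{\hat\ell}{1+\hat\ell}.$$
Write $X,W,\Phi$ for the values of $X_{t-1},W_{t-1},\Phi_{t-1}$ at $\xi_{t-1}$.

At time $t-1$, the vector $(D_{t-1}^{-1}v,0)$ has squared norm $\hat k$ and inner product $p$ with $\xi_{t-1}$. Its projection onto $\mathcal S$ has squared norm $\hat\ell$ and inner product $q$ with $\xi_{t-1}$. Hence $\hat\ell\le\hat k$, and Cauchy–Schwarz gives
$$p^2\le\hat k\Phi,\qquad q^2\le\hat k\Phi,\qquad(p-q)^2\le(\hat k-\hat\ell)\Phi.\tag{2}$$

Consider the reference update $\xi'=\xi_{t-1}-p\,n_t(\tilde A_t)$. We claim that
$$\begin{aligned}W_t(\xi')&=W+(1-\ell)(q-\eta\ell p)^2-(1-k)(1-\eta\ell)^2p^2,\\X_t(\xi')&=X+\eta^2(1-\ell)^2p^2-(1-\ell)\big(q+\eta(1-\ell)p\big)^2.\end{aligned}\tag{3}$$
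The Sherman–Morrison formula gives, for any vector $g$ and scalar $s$,
$$\|g+sv\|^2_{D_t^{-1}}=\|g\|^2_{D_{t-1}^{-1}}+s^2-(1-k)(s-v^\top D_{t-1}^{-1}g)^2.\tag{4}$$
The same identity holds for $(\tilde A,\mu,\ell)$.

Let $\xi''=(e'',\theta_{t-1})$, where $e''=e_{t-1}-(1-\eta\ell)pD_t^{-1}v$. Then
$$D_te''=D_{t-1}e_{t-1}+\eta\ell p\,v,\qquad S_t(\xi'')=S_{t-1}(\xi_{t-1})+\eta\ell p\,\mu .$$
Since $\xi'-\xi''\in\mathcal S$, we have $W_t(\xi')=W_t(\xi'')$. Applying (4) to these two vectors and subtracting proves the first line of (3). The second follows from (4) and $S_t(\xi')=S_{t-1}(\xi_{t-1})-\eta(1-\ell)p\mu$.

**Step 3: growth in part (b).** Completing the square in (3) gives
$$\Phi_t(\xi')-\Phi=-(1-\ell)\big(q+\eta(2-\ell)p\big)^2+\big[2\eta^2(1-\ell)(2-\ell)-(1-k)(1-\eta\ell)^2\big]p^2 .$$
Since $\eta\le1/2$, the bracket is at most $(1-\ell/2)^2\,(4\eta^2-(1-k))$. This is nonpositive because $1-k\ge\lambda_2/(1+\lambda_2)$. The noiseless part of (1) therefore multiplies $\sqrt\Phi$ by at most $g_t:=1$.

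For the noise, $\|n_t(A_t)\|_t\le\eta\sqrt\ell+\sqrt k\le\frac32\sqrt k$. Also $\sum_tk_t\le-\sum_t\log(1-k_t)=\Gamma_T$. Hence
$$\sum_{t\le T}\Phi_t(n_t(A_t))\le V:=\tfrac92\bar\Gamma .$$

**Step 4: growth in part (a).** Setting $\ell=k=0$ in (3) changes the right sides by at most $C\hat k(p^2+q^2)$. After this substitution, $\Phi_t(\xi')-\Phi$ becomes
$$-(2+1/\eta)q^2-4q(p-q)-(p-q)^2\le\frac{2\eta-1}{2\eta+1}(p-q)^2 .$$
The inequality follows by maximizing over $q$ with $p-q$ fixed. Writing $\rho=\rho(\eta)$ and using (2),
$$\Phi_t(\xi')\le\big(1+\rho(\hat k-\hat\ell)+C\hat k^2\big)\Phi .$$

To compare the reference update with the true one, let
$$\vartheta=(A_t^{-1}-\tilde A_t^{-1})\mu=\lambda_2\tilde A_t^{-1}L^\top LA_t^{-1}\mu .$$
Since $\tilde A_t\succeq\lambda_2L^\top L$ and $|\mu^\top\vartheta|\le\|\vartheta\|_{\tilde A_t}$,
$$\|n_t(A_t)-n_t(\tilde A_t)\|_t\le2\|\vartheta\|_{\tilde A_t}\le2\sqrt{\lambda_2}\,\|L\|\,\|A_t^{-1}\mu\|.\tag{5}$$
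So the noiseless part of (1) multiplies $\sqrt\Phi$ by at most
$$g_t:=\exp\Big(\tfrac\rho2(\hat k_t-\hat\ell_t)+C\hat k_t^2+C\hat k_t^{1/2}\|A_t^{-1}\mu_t\|\Big)\ge1 .$$

We now sum the exponents. Taking traces in $A_{t-1}^{-1}-A_t^{-1}\succeq A_t^{-1}\mu_t\mu_t^\top A_t^{-1}$ gives $\sum_t\|A_t^{-1}\mu_t\|^2\le C$. In the same way, $\sum_t\|D_t^{-1}v_t\|^2\le C$. Since $\hat k_t\le(1+1/\lambda_2)k_t$ and $k_t\le\|D_t^{-1}v_t\|$,
$$\sum_{s\le t}\hat k_s\le(1+1/\lambda_2)\Gamma_t,\qquad\sum_{s\le t}\hat k_s^2\le C.\tag{6}$$
Next, $\hat k-\hat\ell\le\log(1+\hat k)-\log(1+\hat\ell)+\hat k^2$. Together with $\det\tilde A_t\ge\det A_t$, this gives $\sum_{s\le t}(\hat k_s-\hat\ell_s)\le\Delta_t+C$. By Cauchy–Schwarz,
$$\prod_{s\le t}g_s\le C\exp\big(\rho\Delta_t/2+C\sqrt{\Gamma_t}\big).$$
Finally, $\|n_t(\tilde A_t)\|_t\le2\sqrt{k_t}$ and (5) give $\sum_{t\le T}\Phi_t(n_t(A_t))\le V:=C(1+\bar\Gamma)$.

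**Step 5: noise.** We use the argument of Pinelis (1994). For a Hilbert seminorm $|\cdot|$ and a mean-zero $\varepsilon\in[-1,1]$,
$$\mathbb E\cosh|x+\varepsilon n|\le\tfrac12\big(\cosh|x+n|+\cosh|x-n|\big)\le\cosh|x|\cosh|n|\le e^{|n|^2/2}\cosh|x| .$$
The first inequality is convexity in $\varepsilon$. The second is convexity of $s\mapsto\cosh\sqrt s$.

Let $G_t=\prod_{s\le t}g_s\ge1$. Both $g_t$ and $n_t(A_t)$ are determined before $\varepsilon_t$ is drawn. Thus, for each $s>0$,
$$\cosh\!\big(s\sqrt{\Phi_t(\xi_t)}/G_t\big)\,\exp\Big(-\tfrac{s^2}2\sum_{j\le t}\Phi_j(n_j(A_j))\Big)$$
is a nonnegative supermartingale. Apply the maximal inequality and optimize $s$. With probability at least $1-\delta$, for all $t\le T$,
$$\sqrt{\Phi_t(\xi_t)}\le G_t\Big(\sqrt{\Phi_0(\xi_0)}+\sqrt{2V\log(2/\delta)}\Big).$$
In part (a), $\Phi_0(\xi_0)\le C$. In part (b), $\sqrt{\Phi_0(\xi_0)}\le\sqrt{2\lambda_2}\,(\|L\|\beta_\theta+\beta_u)$ and $\lambda_2\|L\|^2\le\lambda_1$. Both claims follow. $\blacksquare$

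### A.3 Proof of Theorem 3.4

We use the standard optimism argument. Suppose that $\|e_t\|_{D_t}\le\alpha_u$ for all $t<T$. Then the optimistic acceptance of each bid lies between $r_t^*(b)$ and $r_t^*(b)+2\alpha_u\|v_t(b)\|_{D_{t-1}^{-1}}$. As $f_t\ge0$, the regret at step $t$ is at most $2\alpha_u\alpha_f\hat k_t^{1/2}$. The first bound in (6) holds in any dimension, so
$$\mathrm{Reg}_T\le2\alpha_u\alpha_f\sqrt{(1+1/\lambda_2)T\bar\Gamma}.$$
This proves (b).

For (a), Lemma 3.3(a) shows that it suffices to prove $\rho(\eta)\Delta_t\le C$. This is immediate if $\eta\le1/2$. If the context features are linearly independent, then $LL^\top\succeq cI$. With $G=\sum_{s\le t}v_sv_s^\top$,
$$\det(A_t/\lambda_1)=\det(I+G^{1/2}LL^\top G^{1/2}/\lambda_1)\ge\min\{1,c\lambda_2/\lambda_1\}^{mh}\det(D_t/\lambda_2).$$
Hence $\Delta_t\le C$. $\blacksquare$

### A.4 Dynamics of Plain Tasks

From now on we omit time indices, and the subscripts $1,2$ on $e$ and $D$ denote counterparts. We write $\mathbf 1_j$ for the $j$-th coordinate vector. To *force* $z$ on a counterpart means to offer a single valid bid, consisting of one item with context $z$.

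Take the common context to be a coordinate vector. Only one row of $\Theta$ then matters, and we identify it with $\theta\in\mathbb R^h$. Proposing $z$ to counterpart $w$ adds $zz^\top$ to $A$ and to $D_w$. By Lemma 3.2, the errors $e=(e_1,e_2)$ change by
$$e_{w'}\leftarrow e_{w'}-\Big[\eta A^{-1}+\mathbb I\{w'=w\}(1-\eta z^\top A^{-1}z)D_w^{-1}\Big]zz^\top e_w,\tag{7}$$
where $A$ and $D_w$ are the updated matrices. This multiplies $z^\top e_w$ by
$$(1-\eta z^\top A^{-1}z)(1-z^\top D_w^{-1}z)\in(0,1].\tag{8}$$
The same number is the determinant of the map (7), so that map is invertible.

**The seed.** Let $\theta_*$ equal $2$ in coordinate $0$ and vanish on a coordinate subspace $\mathcal Z$ containing $\mathbf 1_1$. First force $(\mathbf 1_0+\mathbf 1_1)/2$ on counterpart 1. It is accepted, and the $\mathcal Z$-components of $e_1$ and $e_2$ become positive multiples of $\mathbf 1_1$.

Coordinate $0$ is never used again, and all bids in $\mathcal Z$ are rejected. Under such bids the $\mathcal Z$-components obey (7), with $A$ and $D_w$ replaced by their Schur complements on $\mathcal Z$. These are diagonal just after the seed and are also updated by adding $zz^\top$. We reuse the symbols $e_w,A,D_w$ for the restricted objects. Restriction can only decrease $\|e_w\|$ and $\|e_w\|_{D_w}$.

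**Pinning.** Split the coordinates of $\mathcal Z$ into *free* ones, listed first, and *pinned* ones. Let $\Pi$ be the projection onto the free coordinates. Write $D_1=PP^\top$, with $P$ lower triangular with positive diagonal, and put $\tilde\Pi=P^\top A^{-1}P$.

**Lemma A.1.** Let $\gamma\le1/2$ and $A=D_1+R_0+N(I-\Pi)$, where $\|R_0\|\le\gamma\lambda_{\min}(D_1)$ and $\|D_1\|\le\gamma N$. Then $\|\tilde\Pi-\Pi\|\le3\gamma$.

*Proof.* By triangularity, $P^{-1}(I-\Pi)P^{-\top}$ vanishes outside the pinned block. On that block it is at least $I/\|D_1\|$. Thus $B=I+NP^{-1}(I-\Pi)P^{-\top}$ satisfies $B\succeq I$ and $\|B^{-1}-\Pi\|\le\gamma$. Finally, $\tilde\Pi=(B+P^{-1}R_0P^{-\top})^{-1}$ is within $\gamma/(1-\gamma)$ of $B^{-1}$. $\blacksquare$

**The amplifier.** Fix a free coordinate $s$, a pinned coordinate $p$, and $\nu\in(0,1)$. Let
$$\omega=\sqrt{1-\nu}\,\mathbf 1_s-\sqrt\nu\,\mathbf 1_p,$$
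and let $J$ be the lower triangular matrix with $J+J^\top=\omega\omega^\top$. We will show that bids along $P\omega$ move $\zeta=P^\top e_1$ according to the matrix
$$\tilde F=-(J+\eta\tilde\Pi\omega\omega^\top).$$
Its columns outside $\{s,p\}$ vanish. Under Lemma A.1, its $\{s,p\}$ block is entrywise within $3\gamma$ of
$$F=\begin{pmatrix}-(\eta+\frac12)(1-\nu)&\eta\sqrt{\nu(1-\nu)}\\[2pt]\sqrt{\nu(1-\nu)}&-\nu/2\end{pmatrix},\qquad\det F=\frac{\nu(1-\nu)(1-2\eta)}4 .$$
The off-diagonal entries are positive. For $\eta>1/2$ the determinant is negative, so the larger eigenvalue $\sigma(\nu)$ is positive. The other eigenvalue tends to $-(\eta+\frac12)$ as $\nu\to0$, which gives
$$\lim_{\nu\to0}2\sigma(\nu)/\nu=\rho(\eta).\tag{9}$$
Below, $E$ denotes the $2\times2$ all-ones matrix.

### A.5 Proof of Theorem 4.1

We first work with a differential equation, in the spirit of Ljung (1977). A *schedule* is a pair of bounded, piecewise continuous matrix functions $\Sigma_1(\tau),\Sigma_2(\tau)\succeq0$ on a finite interval. Starting from $D_1=D_2=I$, it drives
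$$\dot D_w=\Sigma_w,\qquad A=D_1+D_2,\qquad\dot e_w=-D_w^{-1}\Sigma_we_w-\eta A^{-1}(\Sigma_1e_1+\Sigma_2e_2).\tag{10}$$

**Lemma A.2.** Let $\eta>1/2$ and $\kappa>0$. There are $n$ and $K>1$ with the following property in dimension $2n+1$. For every nonzero initial $e$, some schedule ends at $D_1=D_2=KI$ and multiplies $\|e\|$ by at least $3K^\kappa$.

*Proof.* Take $\nu=1/2$. Fix $\gamma\le1/2$ so small that $F_\gamma=F-3\gamma E$ has positive off-diagonal entries and a positive largest eigenvalue, which we call $2\sigma_0$. For large $S$, every entry of $\exp(SF_\gamma)$ is then at least $e^{\sigma_0S}$. Choose $n$ with
$$(2n-1)\sigma_0>4\kappa+18,$$
and put
$$H=(2n+1)e^{4S}/\gamma,\qquad N=H/\gamma,\qquad K=2(1+N).$$

By symmetry, assume $\|e_1\|\ge\|e_2\|$. Choose orthonormal coordinates $o,s_1,\dots,s_n,p_1,\dots,p_n$ in which $e_1$ is a positive multiple of $\mathbf 1_{s_1}$ and $e_2$ is supported on $\{o,s_1\}$. The coordinates $p_i$ are pinned and the rest are free. The schedule has four phases.

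*Phase 1: priming.* Use $\Sigma_1=I$ and $\Sigma_2=0$ until $D_1=I/\gamma$. The error $e_1$ decays at rate at most $2/(1+\tau)$, so it is multiplied by a factor of at least $\gamma^2$. The error $e_2$ changes only in coordinate $s_1$.

*Phase 2: pinning.* Use $\Sigma_1=0$ and $\Sigma_2=I-\Pi$ for time $N$. Since $\Sigma_2e_2=0$, the errors do not move. Now $A=D_1+I+N(I-\Pi)$.

*Phase 3: amplification.* Run $2n-1$ stages of length $S$, with active pairs
$$(s_1,p_1),\ (s_2,p_1),\ (s_2,p_2),\ \dots,\ (s_n,p_n).$$
In each stage, let $\dot P=PJ$, and use $\Sigma_1=P\omega\omega^\top P^\top$ and $\Sigma_2=0$. This preserves $D_1=PP^\top$ and the triangular form of $P$.

Only the two active columns of $P$ move:
$$\dot P_p=P_p/4,\qquad\dot P_s=P_s/4-P_p/2 .$$
Each column is active for time at most $2S$. Hence $\|P_p\|\le\gamma^{-1/2}e^{S/2}$ and $\|P_s\|\le\gamma^{-1/2}(1+S)e^S\le\gamma^{-1/2}e^{2S}$. It follows that $\|D_1\|\le H$, so Lemma A.1 applies throughout with $R_0=I$.

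By (10),
$$\dot\zeta=J^\top\zeta-\omega\omega^\top\zeta-\eta\tilde\Pi\omega\omega^\top\zeta=\tilde F\zeta .$$
The active pair of coordinates of $\zeta$ thus follows a closed linear system whose matrix dominates $F_\gamma$ entrywise. If it starts nonnegative, it stays nonnegative and ends at least $\exp(SF_\gamma)$ times its starting vector.

Each stage starts with one positive coordinate, inherited from the previous stage or from Phase 1. The other coordinate has not been active before and is zero. Indeed, $P$, $D_1$ and $A$ are still block diagonal with respect to it, and $e_1$ has never moved in it. So each stage makes both active coordinates at least $e^{\sigma_0S}$ times the inherited one. Using $\|e_1\|\ge\|\zeta\|/\sqrt H$, at the end of this phase
$$\|e\|\ge c\,e^{((2n-1)\sigma_0-2)S}\,\|e(0)\|,$$
with $c$ independent of $S$.

*Phase 4: resetting.* For one unit of time, use the constant matrices $\Sigma_w=KI-D_w$, with $D_w$ evaluated at the start of this phase. They lie between $KI/2$ and $KI$, so $D_w(\tau)\succeq(1+\tau K/2)I$. By (10),
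$$\|\dot e\|\le\frac{2K}{1+\tau K/2}\|e\| .$$
The norm of $e$ is therefore multiplied by at least $(1+K/2)^{-4}\ge K^{-4}$.

Since $K=\Theta(e^{4S})$, the total factor is at least $c\,e^{((2n-1)\sigma_0-18)S}$. This exceeds $3K^\kappa$ for large $S$. $\blacksquare$

**Lemma A.3.** Fix a schedule ending at $D_1=D_2=KI$, and let $M$ be the linear map from its initial to its final error. There is a finite set of unit vectors such that, for every large $N$, some list of $\Theta(N)$ forced bids from this set adds $(K-1)NI+O(1)$ to each $D_w$.

If initially $\|D_w-NI\|\le\sqrt N$ for both $w$ and $\|A-2NI\|\le\sqrt N$, then the product of the maps (7) over the list is within $1$ of $M$ in operator norm. Throughout the list, $\|e\|$ stays above a constant multiple of its initial value.

*Proof.* Cut the schedule into intervals of length $s$. On the interval starting at $\tau$, let $\bar\Sigma_w$ be the integral of $\Sigma_w$, with spectral decomposition $\sum_jc_jz_jz_j^\top$. Force each $z_j$ on counterpart $w$ exactly $\lfloor Nc_j\rfloor$ times. For fixed $s$ this uses finitely many vectors. The $\bar\Sigma_w$ sum to $(K-1)I$, which gives the stated length and increment.

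During this interval's bids, the actual matrices divided by $N$ are within $O(s)+o(1)$ of the matrices $D_w(\tau)$ and $A(\tau)$ of (10). Here $O(\cdot)$ depends only on the schedule, and $o(1)$ refers to $N\to\infty$ with $s$ fixed. There are $O(Ns)$ maps (7), each equal to $I+O(1/N)$. Their product is therefore $I-\mathcal F+O(s^2)+o(1)$, where
$$(\mathcal Fe)_w=D_w(\tau)^{-1}\bar\Sigma_we_w+\eta A(\tau)^{-1}(\bar\Sigma_1e_1+\bar\Sigma_2e_2).$$
The solution map of (10) over the same interval is $I-\mathcal F+O(s^2)$.

Since $\mathcal F=O(s)$, the products over all $O(1/s)$ intervals differ by $O(s)+o(1)$. Choose $s$ small and then $N$ large. The last claim holds because there are $O(N)$ factors, each equal to $I+O(1/N)$. $\blacksquare$

*Proof of Theorem 4.1.* Let $\mathcal Z$ have the dimension given by Lemma A.2.

**Divergence.** By compactness of the unit sphere, finitely many schedules suffice to give every nonzero $e$ a map $M$ with $\|Me\|>2K^\kappa\|e\|$. Apply Lemma A.3 to each, and put all the resulting vectors into the item pool.

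After the seed, force each coordinate vector of $\mathcal Z$ on each counterpart $N_0$ times. The error remains nonzero by invertibility. In epoch $j=0,1,\dots$, take $N=N_0K^j$ and run the list of a schedule suited to the current error.

At the start of epoch $j$, the matrices $D_w$ and $A$ are within $O(1+j)$ of $NI$ and $2NI$, with a constant independent of $N_0$. For large $N_0$, Lemma A.3 therefore applies in every epoch. Each epoch multiplies $\|e\|$ by at least $2K^\kappa-1\ge K^\kappa$.

Call these forced bids the *amplifying sequence*. Epoch $j$ has length $\Theta(K^j)$. So after the $i$-th bid of the sequence, for all large $i$,
$$\|e\|\ge c\,i^\kappa,\qquad A,D_1,D_2\succeq c\,iI.\tag{11}$$

**Regret.** Choose an integer $Q$ with $Q/(Q+5)>1-\epsilon$. Add two *anchor* coordinates $g_1,g_2$, on which $\theta_*=2$, and $Q$ *decoy* coordinates, on which $\theta_*=0$. Then $\|\theta_*\|=2\sqrt3<4$. After the seed, divide time into blocks. Block $i$ contains:

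1. the $i$-th bid of the amplifying sequence;
2. for each $w$, two forced bids $\mathbf 1_{g_w}/2$ on counterpart $w$;
3. $Q$ choice steps, one for each decoy.

For the choice steps, use (11) to select a counterpart $w$ and a signed coordinate vector $z'\in\mathcal Z$ with $z'^\top e_w\le-c\,i^\kappa$. Offer this counterpart two valid bids. One is the decoy's coordinate vector, which would be rejected. The other is the two-item bid
$$z^+=\mathbf 1_{g_w}/2+c_0z',$$
which would be accepted. Here $c_0\le1/2$ is a small positive constant. In blocks before some large $i_0$, force the decoy on counterpart 1 instead. The item pool is finite, and the task is plain.

We show by induction that the algorithm always proposes the decoy. If it has done so until now, each anchor and decoy coordinate is decoupled from all other coordinates, and (11) remains valid.

The decoy has estimated acceptance $0$. By (8), the estimated acceptance of $\mathbf 1_{g_w}/2$ for counterpart $w$ lies in $[0,1]$. The estimate for $z^+$ is thus at most $1-c_0c\,i^\kappa$, which is negative for $i\ge i_0$.

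Now consider either exploration width, and let $\lambda$ be its regularizer. The decoy has been proposed fewer than $i$ times, so its squared width is at least $1/(\lambda+i)$. By (11), the squared width of $z^+$ is at most
$$\frac{1/4}{\lambda+i/2}+\frac{c_0^2}{c\,i}\le\frac3{4i}<\frac1{\lambda+i}$$
for small $c_0$ and large $i_0$.

The decoy has the larger estimate and the larger value of both widths. It is therefore chosen for all $\alpha_\theta,\alpha_u\ge0$. The whole trajectory is deterministic and independent of these coefficients, so the task can be fixed in advance. Every block from $i_0$ on has $Q+5$ steps and regret $Q$. Together with (11), this proves both claims. $\blacksquare$

### A.6 Proof of Theorem 4.2

Let $\mathcal Z$ have one free coordinate $s$, which receives the seed, and one pinned coordinate $p$. By (9), fix $\nu$ so that $\sigma=\sigma(\nu)$ satisfies $2\sigma/\nu>\rho'$. Let $\gamma$ be small and $N$ large. The constants in $O(\gamma)$ below depend only on $\eta$ and $\nu$.

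**Preparation.** After the seed, set $R_0=A-D_1$. Force each of $\mathbf 1_s$ and $\mathbf 1_p$ on counterpart 1 exactly $\lceil\max\{1,\|R_0\|\}/\gamma\rceil$ times. Then force $\mathbf 1_p$ on counterpart 2 exactly $N$ times.

All matrices stay diagonal, and both errors stay zero in coordinate $p$. By (8), $\zeta=(\zeta_s,0)$, where $\zeta_s>0$ does not depend on $N$. The last $N$ bids add $\log N+O(1)$ to each of the two log-determinants, so $\Delta=O(1)$ at this point.

**Amplification.** Next, force $\lfloor\gamma N/2\rfloor$ bids on counterpart 1. Each is computed from the current $D_1=PP^\top$ as
$$z=\sqrt\varepsilon\,P\omega,\qquad\varepsilon=1/\|D_1\|\le\gamma .$$
These bids have norm at most one, so after $i$ of them $\|D_1\|\le i+O(1)\le\gamma N$. Thus Lemma A.1 applies throughout. The sum $S$ of the values $\varepsilon$ is at least $\log N-O(1)$, and the total number of steps is $T=\Theta(N)$.

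One such bid replaces $D_1$ by $P(I+\varepsilon\omega\omega^\top)P^\top$, and hence $P$ by $P(I+\varepsilon J+O(\varepsilon^2))$. By (7) and Sherman–Morrison, the new error $e_1'$ satisfies
$$P^\top e_1'=\big(I-\varepsilon(I+\eta\tilde\Pi)\omega\omega^\top+O(\varepsilon^2)\big)\zeta,$$
where $P$ is the old factor. Combining the two expansions,
$$\zeta\leftarrow\big(I+\varepsilon\tilde F+O(\varepsilon^2)\big)\zeta .$$

This matrix dominates $I+\varepsilon(F-C\gamma E)$ entrywise, and the latter has positive entries for small $\gamma$. The matrix $F-C\gamma E$ has a positive left eigenvector with eigenvalue $\sigma-O(\gamma)$. Pairing $\zeta$ with it gives
$$\|e_T\|_{D_T}^2\ge\|\zeta\|^2\ge c\exp\big((2\sigma-O(\gamma))S\big).$$

The same bid increases $\Delta$ by
$$\log(1+\varepsilon)-\log(1+\varepsilon\,\omega^\top\tilde\Pi\omega)=\varepsilon(\nu+O(\gamma)).$$
Hence $\Delta_T=(\nu+O(\gamma))S+O(1)\ge c\log T$. Since $2\sigma>\rho'\nu$, taking $\gamma$ small and then $N$ large yields $\|e_T\|_{D_T}^2\ge\exp(\rho'\Delta_T)$. $\blacksquare$
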